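# A Short Proof of the Davis–Hare Theorem on Approximating Normal Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a set
\[
S=\{x\in\mathbb R^n \mid g_i(x)\le 0,\ i=1,\dots,N\}
\]
and a point of \(S\) at which the active gradients are linearly independent. For constraints with locally Lipschitz gradients, Davis and Hare proved that the cone generated by the active simplex gradients converges to the normal cone as a simplex of fixed shape shrinks to the point, with error at most proportional to the simplex radius. We give a short proof from the definitions. A single estimate yields both halves of the error bound, because the angle between two vectors does not depend on their order. The proof needs only that the origin lie outside the convex hull of the active gradients, and it gives the same sharp constant in both halves. Under this condition, convergence alone holds for \(C^1\) constraints.

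**Keywords:** normal cone, simplex gradient, constraint qualification, derivative-free optimization

**AMS Classification** Primary: 49M25, 65K10; Secondary: 49J52, 90C56

## 1 Introduction

First order optimality conditions involve the constraint set through its normal cone. When the constraints can be evaluated but not differentiated, this cone has to be estimated from function values. We start with its definition. Throughout, \(|\cdot|\) is the Euclidean norm, \(\|\cdot\|\) is the induced matrix norm, and \(B_r(x)\) is the closed ball of radius \(r\) about \(x\).

**Definition 1.1 (normal cone)** Let \(S\subseteq\mathbb R^n\) be closed, and write \(P_S(y)\) for the set of points of \(S\) nearest to \(y\). A *proximal normal* to \(S\) at \(x\) is a vector \(\lambda(y-x)\) with \(\lambda\ge0\) and \(x\in P_S(y)\). The *normal cone* \(N_S(\bar x)\) consists of all limits of sequences \(v_k\), where \(v_k\) is a proximal normal at \(x_k\in S\) and \(x_k\to\bar x\). It is a closed cone.

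Hare and Lewis [HL05] estimated this cone using only a membership oracle for \(S\). Davis and Hare [DH13] treated sets defined by finitely many inequalities whose values are supplied by oracles. Their estimate is the convex cone generated by the simplex gradients of the active constraints. Their main result assumes the linear independence constraint qualification (LICQ) and locally Lipschitz gradients. It says that, for small simplices of fixed shape, every unit vector in either cone is within a constant times the simplex radius of the other cone, and that the estimated cones converge to the true one [DH13, Thms 2.7 and 2.8].

The proof in [DH13], which is the only one we know of, compares vectors that have equal coefficients in the exact and approximate gradients. It makes this comparison twice, once for each direction of the bound. One direction requires the convex hull of the *approximate* gradients to stay away from the origin. This is secured by showing that the gradient sets converge, then their convex hulls, and then the distances from those hulls to the origin. The triangle inequality can shorten that step, but the second estimate and a smallness threshold remain.

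We keep the idea of matching coefficients and remove that step altogether. If \(w\) is close to \(v\) relative to \(|v|\), then a multiple of \(v\) is equally close to \(w\) relative to \(|w|\). Hence one estimate suffices, and no lower bound on combinations of the approximate gradients is needed.

This symmetry is elementary geometry and is not new. Peña and Roshchina [PR16, Prop 3] use it to identify two distances between subspaces, and the proof of their Theorem 2 matches coefficients in that setting. More general continuity questions for cones are studied in [WW67] and [Orl24], and distances between cones are surveyed in [IS10]. Our contribution is the resulting proof of the Davis–Hare theorem and the constant it produces.

Sections 1.1 and 2 contain the whole proof. They include the two standard facts that [DH13] quotes from textbooks, namely the simplex gradient error bound and the formula for the normal cone. Beyond calculus, we use only the separation of a point from a polytope. Section 3 is a supplement on intersections of sets, and Section 4 shows that the constant is sharp.

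### 1.1 Simplex Gradients

**Definition 1.2 (simplex gradient)** The points \(Y=\{y_0,\dots,y_n\}\) *form a simplex* if the matrix \(V\) with columns \(h_j=y_j-y_0\), \(j=1,\dots,n\), is invertible. The *radius* and *condition number* of \(Y\) are
\[
\Delta Y=\max_j|h_j|,\qquad \kappa(Y)=\|V\|\,\|V^{-1}\|.
\]
The *simplex gradient* \(\nabla_s f(Y)\) is the gradient of the affine function that agrees with \(f\) on \(Y\).

For \(\varepsilon>0\) put \(Y_\varepsilon=\{y_0,\,y_0+\varepsilon h_1,\dots,y_0+\varepsilon h_n\}\), so that \(\Delta Y_\varepsilon=\varepsilon\Delta Y\). The following estimate and its proof are standard (compare [Kel99, Lem 6.2.1]).

**Lemma 1.3 (gradient error)** Let \(f\in C^1\) and let \(Y\) form a simplex. Then \(\nabla_s f(Y_\varepsilon)\to\nabla f(y_0)\) as \(\varepsilon\downarrow0\). If \(\nabla f\) is \(L\)-Lipschitz on \(B_{\Delta Y_\varepsilon}(y_0)\), then
\[
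|\nabla_s f(Y_\varepsilon)-\nabla f(y_0)|\le \tfrac12\sqrt n\,L\,\kappa(Y)\,\Delta Y_\varepsilon .
\]

**Proof:** Let \(e=\nabla_s f(Y_\varepsilon)-\nabla f(y_0)\). By interpolation, the \(j\)th entry of \(V^Te\) is
\[
\frac{f(y_0+\varepsilon h_j)-f(y_0)}{\varepsilon}-\langle\nabla f(y_0),h_j\rangle
=\int_0^1\langle \nabla f(y_0+t\varepsilon h_j)-\nabla f(y_0),\,h_j\rangle\,dt .
\]
This tends to \(0\). In the Lipschitz case its absolute value is at most \(\frac12L\varepsilon|h_j|^2\le\frac12L\|V\|\Delta Y_\varepsilon\). Both claims follow from \(|e|\le\|V^{-1}\|\,|V^Te|\). \(\square\)

## 2 Finitely Constrained Sets

In this section \(S=\{x\mid g_i(x)\le0,\ i=1,\dots,N\}\), where each \(g_i:\mathbb R^n\to\mathbb R\) is \(C^1\). We fix \(\bar x\in S\) and a simplex \(Y\) with \(y_0=\bar x\). We write \(\operatorname{pos}\) for the set of nonnegative linear combinations of a family of vectors.

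**Definition 2.1 (approximate normal cone)** Let \(A=\{i\mid g_i(\bar x)=0\}\) be the active set. For \(i\in A\) put \(a_i=\nabla g_i(\bar x)\) and \(b_i^\varepsilon=\nabla_s g_i(Y_\varepsilon)\). The *approximate normal cone* is
\[
\tilde N_\varepsilon=\operatorname{pos}\{b_i^\varepsilon\}_{i\in A}.
\]

If \(A\) is empty, then \(\bar x\) is interior to \(S\) and \(\tilde N_\varepsilon=N_S(\bar x)=\{0\}\). We therefore take \(A\) to be nonempty. Our constraint qualification is
\[
D:=\operatorname{dist}\big(0,\operatorname{conv}\{a_i\}_{i\in A}\big)>0. \tag{1}
\]
This is the dual form of the Mangasarian–Fromovitz condition [MF67]. It follows from LICQ, since no convex combination of linearly independent vectors is zero.

We first identify the normal cone. The formula is classical [RW98, Thm 6.14], as are the separation and projection arguments by which we prove it.

**Proposition 2.2 (normal cone formula)** If (1) holds, then \(N_S(\bar x)=\operatorname{pos}\{a_i\}_{i\in A}\).

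**Proof:** Translate so that \(\bar x=0\).

Suppose that proximal normals \(v_k\) at points \(x_k\to0\) converge to \(v\notin\operatorname{pos}\{a_i\}\). By this and (1), no convex combination of \(-v\) and the \(a_i\) is zero. Separation gives \(d\) with \(\langle v,d\rangle>0\) and \(\langle a_i,d\rangle<0\) for all \(i\in A\). Fix \(k\) so large that
\[
\langle v_k,d\rangle>0,\qquad \langle\nabla g_i(x_k),d\rangle<0\ \ (i\in A),\qquad g_i(x_k)<0\ \ (i\notin A).
\]
Write \(v_k=\lambda(y-x_k)\) with \(\lambda>0\) and \(x_k\in P_S(y)\). For small \(t>0\), the point \(x_k+td\) lies in \(S\) and is closer to \(y\) than \(x_k\) is, a contradiction.

Conversely, let \(v=\sum_{i\in A}\lambda_ia_i\) with \(\lambda_i\ge0\). The function \(\sum_{i\in A}\lambda_ig_i\) vanishes at \(0\) and is nonpositive on \(S\), so
\[
\langle v,x\rangle\le o(|x|)\quad\text{for }x\in S. \tag{2}
\]
For \(t>0\) choose \(x_t\in P_S(tv)\). Squaring \(|tv-x_t|\le|tv|\) gives \(|x_t|^2\le2t\langle v,x_t\rangle\). Thus \(|x_t|\le2t|v|\), and then (2) gives \(|x_t|^2=o(t^2)\). Hence \(x_t\to0\), and the proximal normals \((tv-x_t)/t\) converge to \(v\). \(\square\)

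The next lemma lets us reverse the direction of a relative error estimate.

**Lemma 2.3 (symmetry of relative error)** Let \(v,w\in\mathbb R^n\) and \(\eta\ge0\). If \(|w-v|\le\eta|v|\), then \(|w-sv|\le\eta|w|\) for some \(s\ge0\).

**Proof:** If \(v=0\), then \(w=0\) and any \(s\) will do. Otherwise take \(s=|w|^2/|v|^2\). Then
\[
|w-sv|^2=s|v|^2-2s\langle v,w\rangle+s|w|^2=s|w-v|^2\le\eta^2|w|^2. \qquad\square
\]

Geometrically, the triangles with vertices \(0,v,w\) and \(0,w,sv\) are similar. We can now prove the error bound.

**Theorem 2.4 (error bound)** Suppose that (1) holds, as it does under LICQ. Put \(\eta_\varepsilon=\max_{i\in A}|b_i^\varepsilon-a_i|/D\). Then, for every \(\varepsilon>0\),

1. \(\operatorname{dist}(w,N_S(\bar x))\le\eta_\varepsilon|w|\) for all \(w\in\tilde N_\varepsilon\);
2. \(\operatorname{dist}(v,\tilde N_\varepsilon)\le\eta_\varepsilon|v|\) for all \(v\in N_S(\bar x)\).

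If, moreover, \(\nabla g_i\) is \(L\)-Lipschitz on \(B_r(\bar x)\) for each \(i\in A\), and \(\Delta Y_\varepsilon\le r\), then
\[
\eta_\varepsilon\le K\,\Delta Y_\varepsilon,\qquad\text{where}\quad K=\frac{\sqrt n\,L\,\kappa(Y)}{2D}. \tag{3}
\]

**Proof:** Given coefficients \(\lambda_i\ge0\), \(i\in A\), put \(v=\sum\lambda_ia_i\) and \(w=\sum\lambda_ib_i^\varepsilon\). As the coefficients vary, \(w\) ranges over \(\tilde N_\varepsilon\) and, by Proposition 2.2, \(v\) ranges over \(N_S(\bar x)\). The definition of \(D\) gives \(D\sum\lambda_i\le|v|\), so
\[
|w-v|\le\eta_\varepsilon D\sum\lambda_i\le\eta_\varepsilon|v|. \tag{4}
\]
This proves part 2. Lemma 2.3 turns (4) into part 1, since \(sv\in N_S(\bar x)\). Inequality (3) follows from Lemma 1.3. \(\square\)

Taking unit vectors, we obtain both parts of [DH13, Thm 2.7] with \(K_1=K_2=K\). The proof there gives \(K_1=2K_2\), and absorbs the factor \(\sqrt n/2\) of the gradient error bound into its constants.

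We turn to convergence. As usual, \(\lim_{\varepsilon\downarrow0}C_\varepsilon=C\) means that

- (a) \(\operatorname{dist}(v,C_\varepsilon)\to0\) for every \(v\in C\), and
- (b) \(w\in C\) whenever \(w_j\in C_{\varepsilon_j}\), \(\varepsilon_j\downarrow0\) and \(w_j\to w\).

The following theorem contains [DH13, Thm 2.8].

**Theorem 2.5 (convergence)** If the \(g_i\) are \(C^1\) and (1) holds, then \(\lim_{\varepsilon\downarrow0}\tilde N_\varepsilon=N_S(\bar x)\).

**Proof:** By Lemma 1.3, \(\eta_\varepsilon\to0\). Part 2 of Theorem 2.4 then gives (a). For (b), part 1 gives \(\operatorname{dist}(w_j,N_S(\bar x))\le\eta_{\varepsilon_j}|w_j|\to0\), and \(N_S(\bar x)\) is closed. \(\square\)

This completes the proof of the main result.

## 3 Intersections of Sets

Davis and Hare also show that, under a non-degeneracy condition, approximations for several sets can be added to give an approximation for their intersection. They argue through horizon cones and total convergence. We note that the standard normalization argument underlying [RW98, Exercise 4.29] applies directly. As they do, we quote the exact sum rule for normal cones. It plays no part in Section 2.

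**Definition 3.1 (regularity and non-degeneracy)** A closed set \(S\) is *regular* at \(\bar x\in S\) if every \(v\in N_S(\bar x)\) satisfies \(\langle v,x-\bar x\rangle\le o(|x-\bar x|)\) for \(x\in S\). Closed sets \(S_1,\dots,S_m\) containing \(\bar x\) are *non-degenerate* at \(\bar x\) if vectors \(v_k\in N_{S_k}(\bar x)\) can sum to zero only when all of them are zero.

**Proposition 3.2 ([RW98, Thm 6.42])** If closed sets \(S_1,\dots,S_m\subseteq\mathbb R^n\) are regular and non-degenerate at \(\bar x\in S=\bigcap_kS_k\), then \(N_S(\bar x)=\sum_kN_{S_k}(\bar x)\).

**Theorem 3.3 (sums of approximations)** Under the hypotheses of Proposition 3.2, let \(C^k_\varepsilon\) be cones, not necessarily convex, with \(\lim_{\varepsilon\downarrow0}C^k_\varepsilon=N_{S_k}(\bar x)\) for each \(k\). Then
\[
\lim_{\varepsilon\downarrow0}\big(C^1_\varepsilon+\dots+C^m_\varepsilon\big)=N_S(\bar x).
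\]

**Proof:** For (a), decompose a normal vector by Proposition 3.2 and approximate each summand.

For (b), let \(\sum_kw_j^k\to w\) with \(w_j^k\in C^k_{\varepsilon_j}\), and put \(r_j=\sum_k|w_j^k|\). Suppose that \(r_j\to\infty\) along a subsequence. Along a further subsequence, \(w_j^k/r_j\to v_k\in N_{S_k}(\bar x)\) for each \(k\), where \(\sum v_k=0\) and \(\sum|v_k|=1\). This contradicts non-degeneracy, so \((r_j)\) is bounded. Along a subsequence, each \(w_j^k\) therefore converges to a vector of \(N_{S_k}(\bar x)\). These limits sum to \(w\), so \(w\in N_S(\bar x)\). \(\square\)

By Proposition 2.2 and (2), the sets of Section 2 are regular at \(\bar x\) when (1) holds. For such a set we may take \(C^k_\varepsilon=\tilde N_\varepsilon\). For the other sets we may take the exact normal cone or any convergent family of cones. Using the family of [HL05], as recorded in [DH13, Prop 3.5], gives [DH13, Thms 3.11 and 3.12].

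## 4 A Test of the Bound

In the following example the error can be computed exactly.

**Example 4.1 (sharpness)** Let \(n\ge2\) and \(L>0\), and let \(a\ne0\) be orthogonal to \(\mathbf 1=(1,\dots,1)\). Take the single constraint
\[
g(x)=\langle a,x\rangle+\tfrac L2|x|^2\le0,
\]
with \(\bar x=0\) and the standard simplex \(Y=\{0,e_1,\dots,e_n\}\). Then LICQ holds, \(D=|a|\), \(\kappa(Y)=1\), \(\Delta Y_\varepsilon=\varepsilon\), and
\[
\nabla_sg(Y_\varepsilon)=a+\tfrac{L\varepsilon}{2}\mathbf 1 .
\]
The cones \(N_S(0)\) and \(\tilde N_\varepsilon\) are rays meeting at an acute angle whose tangent is \(\sqrt nL\varepsilon/(2|a|)=K\varepsilon\). The unit vector of either ray is therefore at distance
\[
\frac{K\varepsilon}{\sqrt{1+K^2\varepsilon^2}}
\]
from the other. The ratio of this distance to \(K\Delta Y_\varepsilon\) tends to \(1\). Thus, for \(n\ge2\), the factor \(\sqrt n/2\) in \(K\) cannot be reduced in either half of the bound, even under LICQ and for small \(\varepsilon\).

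## 5 Conclusion

Once the normal cone and the gradient error have been computed, the Davis–Hare theorem reduces to inequality (4) and a pair of similar triangles. The convergence of convex hulls, the convergence of their distances to the origin, the resulting threshold on \(\varepsilon\), and the second coefficient estimate are all unnecessary. Under condition (1), the argument gives convergence for \(C^1\) constraints, and a linear rate with a sharp constant when the active gradients are locally Lipschitz.

Parts 1 and 2 of Theorem 2.4 use nothing about the vectors \(b_i^\varepsilon\) except their distances from the \(a_i\). They therefore apply unchanged to any other estimates of the active gradients.
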